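# The Number of Assets in a Robust Portfolio under Separable and Joint Uncertainty Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Lu observed that the robust long-only portfolio built on Goldfarb and Iyengar's "separable" uncertainty set holds very few assets, while the one built on his "joint" ellipsoid is well diversified. He suggested box structure as the cause. We analyze this phenomenon in the Gaussian factor model with $n$ assets, $m$ factors and $p>m+5$ observations, for sets placed at the least-squares estimates and scaled by the estimated residual volatilities.

For separable sets with a common symmetric shape, we determine, up to absolute constants, the largest expected number of holdings over all markets and risk aversions. It depends on the shape only through one radius. If the confidence level is at least $3/4$ and the sample factor covariance is used, this number is $O(p^{3/2}/\sqrt{\log p})$ for every $n$, and that order is attained.

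For confidence regions that couple the assets through a symmetric norm, we locate the invested wealth when $p$ is fixed and the market parameters are bounded. An $\ell_q$ coupling spreads it over order $n$ assets if $q<p-m-1$, and puts nearly all of it on boundedly many if $q>p-m-1$.

Finally, we consider any symmetric convex region of level at least $3/4$. If a fixed fraction of the assets can each receive a large position at a penalty of Bonferroni order, then the region has a box-type section of dimension of order $\sqrt{n/\log n}$.

**Key words:** Robust optimization, portfolio selection, factor model, diversification, confidence region.

**MSC 2020 subject classification.** Primary: 91G10; secondary: 90C17, 62F25.

## 1 Introduction

The mean-variance portfolios of Markowitz [10] react strongly to estimation error. Robust portfolio selection responds by optimizing against the worst parameter in a confidence region. Goldfarb and Iyengar [4] developed this approach for a factor model, with a region that is a Cartesian product over the assets. Lu [8] replaced the product by one ellipsoid in the means and loadings of all assets.

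The two regions give very different portfolios. In Lu's simulations with 50 assets, about 4 weights exceeded one percent under the product, and about 34 did so under the ellipsoid. He proposed, as an interpretation, that fully or partially box-type sets concentrate a portfolio and that ellipsoids diversify it. No proof was given.

Several related questions have been studied. Pflug, Pichler and Wozabal [12] obtained equal weights in the limit of large ambiguity, and J. Chen [2] treats a Wasserstein penalty as a constraint on breadth. Pham, Wei and Zhou [13] derived under-diversification from ambiguity in continuous time. Without robustness, Kercheval and Sowunmi [5] studied the limiting fraction of active assets in a one-factor minimum-variance portfolio, and X. Chen, Peng and Zhang [3] proved sparsity for random quadratic programs on a simplex. We know of no earlier bound on the holdings of the portfolios in [4, 8] that accounts for the sampling distribution of their inputs.

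In this paper we establish three results for the Gaussian model and the uncertainty sets specified in Section 2.

1. **Separability limits diversification.** Theorem 3.5 gives the exact order of the largest expected number of holdings for every symmetric shape. With the sample factor covariance and level at least $3/4$, the bound is $O(p^{3/2}/\sqrt{\log p})$. It holds even for arbitrarily many independent, identical assets and an arbitrarily risk-averse investor. Products of ellipsoids obey the same law as products of boxes.

2. **The coupling locates the wealth.** Theorem 4.2 covers every symmetric coupling norm, for fixed $p$ and bounded market parameters. It shows that Lu's portfolio uses order $n$ assets, and that $\ell_q$ couplings have a transition at $q=p-m-1$.

3. **Inexpensive concentration requires a box.** Theorem 5.2 proves a form of Lu's interpretation for all symmetric convex regions of level at least $3/4$, under a cap on the robustness penalty. Under the same cap, an ellipsoid can assign a large position to only $O(\log n)$ predetermined assets.

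Counting active variables by Stein's identity [14] is a known device [11, 17]. Applied to the estimated means, it gives a bound that grows with risk aversion. We apply it to the residual volatilities instead. The sensitivity matrix then contains an uncontrolled rank-one term, and the main step is to construct a test function that annihilates it.

The paper is organized as follows. Section 2 describes the model. Sections 3 and 4 treat separable and joint sets, respectively. Section 5 proves the converse theorem, and Section 6 contains concluding remarks.

## 2 Factor model and uncertainty sets

Returns follow the model $r=\mu+V^Tf+\epsilon$ with $m\ge1$ factors. The residuals are $\mathcal N(0,\operatorname{diag}(\sigma_i^2))$ with $\sigma_i>0$, independent across periods and of the factors. Write $x_i=(\mu_i,V_i)\in\mathbb R^{m+1}$. A *market* is a choice of all $x_i$ and $\sigma_i$.

We condition on the matrix $B\in\mathbb R^{m\times p}$ of observed factor returns. Let $e$ be the all-one vector. We assume that $A=(e\ \ B^T)$ has full column rank and that $\nu=p-m-1\ge5$. The least-squares estimates $\bar x_i=(\bar\mu_i,\bar V_i)$ and the residual variance estimates $s_i^2$ are all independent, with

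$$\bar x_i\sim\mathcal N\big(x_i,\sigma_i^2(A^TA)^{-1}\big),\qquad \nu s_i^2/\sigma_i^2\sim\chi^2_\nu. \tag{1}$$

The covariance of $\bar V_i$ is $\sigma_i^2G^{-1}$, where $G=BB^T-(Be)(Be)^T/p$. The conditional variance of $\bar\mu_i$ given $\bar V_i$ is $\sigma_i^2/p$.

Fix a factor covariance $F\succ0$ and a risk aversion $\theta>0$. For $y=(y_0,y')\in\mathbb R\times\mathbb R^m$, put $\|y'\|_F^2=y'^TFy'$ and $u(y)=y_0-\theta\|y'\|_F^2$. The robust maximum risk-adjusted return problem is

$$\max_{\phi\in\Phi}\Big\{\min_{\tilde X\in\mathcal S}u(\tilde X\phi)-\theta\sum_{i}s_i^2\phi_i^2\Big\},\qquad \Phi=\{\phi\ge0:\ e^T\phi=1\}. \tag{2}$$

Residual variances are set to $s_i^2$, as in [8, Section 5.2]. The solution $\phi^*$ is unique by strict concavity, and $N$ denotes its number of positive components. For any portfolio we write

$$w_i=s_i\phi_i,\qquad t=\sum_iw_i .$$

All our uncertainty sets have the form

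$$\mathcal S=\big\{\tilde X=(\tilde x_1,\dots,\tilde x_n):\ \big((\tilde x_i-\bar x_i)/s_i\big)_{i\le n}\in\mathcal K\big\}. \tag{3}$$

Here $\mathcal K$ is compact and convex, has the origin in its interior, and does not depend on the asset returns. The confidence level is $\mathrm P(T\in\mathcal K)$, where $T_i=(x_i-\bar x_i)/s_i$. It is the same in every market. We call a convex body *symmetric* if it equals its negative.

The set is *separable with shape $K$* if $\mathcal K=K^n$. Let $\rho^2$ be $m+1$ times the $\omega^{1/n}$-quantile of the $F_{m+1,\nu}$ distribution. The shape $\{k:k^TA^TAk\le\rho^2\}$ gives a product of ellipsoids with level $\omega$. Goldfarb and Iyengar's shape is the product of its two projections, an interval and $\{k':k'^TGk'\le\rho^2\}$.

For a shape $K$, define

$$\Psi(y,t)=\min_{k\in K}u(y+tk),\qquad \kappa^2=\max\{\|k'\|_F^2:\ k\in K\cap(-K)\}.$$

With $|\cdot|$ the Euclidean norm, the objective of (2) for a separable set is

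$$\Psi(\bar X\phi,t)-\theta|w|^2. \tag{4}$$

The letters $c,C$ denote positive constants that may change between lines. They are absolute unless stated otherwise.

## 3 Separable uncertainty sets

In this section we determine how many assets a separable robust portfolio can hold. For $1\le j\le n$, let

$$\eta(j)=\min\Big\{\nu,\sqrt{\nu\,(1+\log(n/j))}\Big\}.$$

### 3.1 An upper bound for every market

We first smooth the objective.

**Lemma 3.1.** *The function $\Psi$ is a locally uniform limit of smooth concave functions $\Psi_\varepsilon$ such that $\Psi_\varepsilon-y_0$ does not depend on $y_0$ and*

$$-\partial_t\Psi_\varepsilon(y,t)\ge\theta\kappa^2t/2\qquad(t>0). \tag{5}$$

*Proof.* Let $k^*$ attain $\kappa$. Since the origin is interior to $K$, there is a probability measure with support $K$ and mean zero. Let $\pi$ be its average with the uniform measure on $\{\pm k^*\}$, and set

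$$\Psi_\varepsilon(y,t)=-\varepsilon\log\int \exp\big(-u(y+tk)/\varepsilon\big)\,d\pi(k).$$

These functions are smooth and concave, and have the stated dependence on $y_0$. They converge to $\Psi$ pointwise, hence locally uniformly.

The function $g(t)=u(y)-\Psi_\varepsilon(y,t)$ is convex and vanishes at zero. Jensen's inequality gives $g(t)\ge\theta t^2\int\|k'\|_F^2\,d\pi\ge\theta\kappa^2t^2/2$. Now (5) follows from $g'(t)\ge g(t)/t$. ■

The maximizers of the smoothed problems converge to $\phi^*$, so their support sizes satisfy $N\le\liminf N_\varepsilon$. By Fatou's lemma, it suffices to bound $\mathrm EN$ for the smoothed problems. We drop $\varepsilon$ for the rest of this subsection.

By strong concavity, the solution is a locally Lipschitz function of the data. We next compute its derivative with respect to $\ell_j=-\log s_j$.

**Lemma 3.2.** *Consider a point at which the solution is differentiable in $\ell$. Let $J$ be its support, $W=\operatorname{diag}(w_J)$ and $\beta=-\partial_t\Psi(\bar X\phi^*,t)$. Then*

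$$\Big(\frac{\partial w_i}{\partial\ell_j}\Big)_{i,j\in J}=\frac{\beta}{2\theta}Q+(2Q-I)W+a\,w_J^T \tag{6}$$

*for some vector $a$ and some symmetric matrix $Q$ with $0\preceq Q\preceq I$ and $\operatorname{rank}(I-Q)\le m+2$.*

*Proof.* A nonnegative function has zero derivative wherever it vanishes and is differentiable. Thus the weights outside $J$ have zero derivative. The weights in $J$ stay positive nearby, so there

$$\langle\nabla\Psi(\bar X\phi,t),(\bar x_i,s_i)\rangle-2\theta s_i^2\phi_i=\lambda\qquad(i\in J), \tag{7}$$

where $\lambda$ is the budget multiplier.

Let $H=-\nabla^2\Psi\succeq0$, which has rank at most $m+1$. Let $Y$ have columns $(\bar x_i/s_i,1)$, $i\in J$, and let $e_t$ be the last coordinate vector of $\mathbb R^{m+2}$. Put $M=2\theta I+Y^THY$ and $\gamma=(1/s_i)_{i\in J}$.

Fix $j\in J$ and set $v_i=s_i\,\partial\phi_i/\partial\ell_j$. The argument of $\Psi$ has derivative $Yv-w_je_t$. Differentiating (7) and dividing its $i$th equation by $s_i$, we obtain

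$$Mv+\frac{\partial\lambda}{\partial\ell_j}\gamma=(\beta+4\theta w_j)e_j+w_jY^THe_t,\qquad \gamma^Tv=0.$$

Let $Q$ be $2\theta$ times the inverse of the compression of $M$ to $\gamma^\perp$, extended by zero on the span of $\gamma$. Then $0\preceq Q\preceq I$. Moreover, $Q$ is the identity on $\gamma^\perp\cap\ker(HY)$, whose codimension is at most $m+2$.

Solving for $v$ and using $\partial w_J/\partial\ell_j=v-w_je_j$ gives (6), with $a=QY^THe_t/(2\theta)$. ■

We have no bound on $a$, because $\Psi$ may approximate a function with kinks. The next proof removes that term.

We use integration by parts in the following form. Let $\varrho$ be a smooth positive density on $\mathbb R^n$ with $\mathrm E|\nabla\log\varrho|<\infty$. If $f$ is a bounded, locally Lipschitz vector field whose divergence is bounded below, then

$$\mathrm E\operatorname{div}f\le-\mathrm E\langle f,\nabla\log\varrho\rangle. \tag{8}$$

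This follows by integrating against smooth cutoffs and applying Fatou's lemma.

**Lemma 3.3.** *For every shape, market and $\theta>0$, the mean $\bar N=\mathrm EN$ satisfies*

$$\bar N\le16(m+3)\qquad\text{or}\qquad\kappa^2\bar N\le C\eta(\bar N).$$

*Proof.* The values of $\bar N\in[1,n]$ satisfying this alternative form a closed initial interval. Hence the reduction to smooth $\Psi$ applies.

Let $\psi(z)=\log(1+z)-z/(1+z)$, and fix a deterministic $d>0$. Define $h=h(w)>0$, $z$ and $f$ by

$$\sum_i\psi(w_i/h)=d,\qquad z_i=w_i/h,\qquad f_i=\frac{z_i}{1+z_i}.$$

Since $\psi$ increases strictly from zero to infinity, $h$ is well defined. It is smooth by the implicit function theorem. From $f_i^2/2\le\psi(z_i)\le z_i$ and $\psi(1)>1/6$, we get

$$|f|^2\le2d,\qquad t/h\ge d,\qquad \#\{i:z_i>1\}\le6d. \tag{9}$$

Restrict all vectors to $J$, and put $D=\operatorname{diag}((1+z_i)^{-1})$. Since $\psi'(z)=z/(1+z)^2$, implicit differentiation gives

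$$\frac{\partial f}{\partial w}=\frac1hP,\qquad P=D\,\Pi\,D,$$

where $\Pi$ is the orthogonal projection onto $(Dz)^\perp$. Thus $0\preceq P\preceq I$ and $w^TP=0$.

The components of $f$ outside $J$ contribute nothing to its divergence in $\ell$. The last term of (6) contributes $w^TPa/h=0$. Therefore

$$\operatorname{div}f=\frac{\beta}{2\theta h}\operatorname{tr}(PQ)+\operatorname{tr}\big((2Q-I)\operatorname{diag}(z)P\big).$$

Because $\operatorname{diag}(z)P=\operatorname{diag}(f)\,\Pi D$ and the matrices $2Q-I$ and $\Pi D$ are contractions, the second trace is at least $-\sum_if_i$. The first trace is nonnegative, and (9) gives

$$\operatorname{tr}(PQ)\ge\operatorname{tr}D^2-1-(m+2)\ge\frac{N-6d}{4}-m-3 .$$

By (5) and (9), its coefficient is at least $\kappa^2d/4$. Hence

$$\operatorname{div}f\ge\frac{\kappa^2d}{16}(N-6d-4m-12)-\sum_if_i. \tag{10}$$

Now condition on $\bar X$. By (1), the negative logarithmic derivative of the density of $\ell_i$ is $\zeta_i=\nu(1-s_i^2/\sigma_i^2)$. Combining (8)–(10) with the Cauchy–Schwarz inequality, and averaging over $\bar X$, yields

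$$\frac{\kappa^2d}{16}(\bar N-6d-4m-12)\le\sqrt{2d}\,\Big[\Big(\mathrm E\sum_{i\in J}(\zeta_i)_+^2\Big)^{1/2}+\sqrt{\bar N}\Big]. \tag{11}$$

We have $\zeta_i\le\nu$, and $\mathrm P(\zeta_i>x)\le\exp(-x^2/(4\nu))$ for $x\ge0$ by [6, Lemma 1]. Consequently, for every $x\ge0$,

$$\mathrm E\sum_{i\in J}(\zeta_i)_+^2\le\min\big\{\nu^2\bar N,\ x^2\bar N+4\nu n\exp(-x^2/(4\nu))\big\}.$$

Take $x^2=4\nu\log(n/\bar N)$. The bracket in (11) is then at most $3\sqrt{\bar N}\,\eta(\bar N)$.

Finally, choose $d=\bar N/12$. If $\bar N>16(m+3)$, the left side of (11) is at least $\kappa^2\bar N^2/768$, and the right side is at most $2\bar N\eta(\bar N)$. ■

### 3.2 The exact order

The matching lower bound needs one estimate on small volatilities.

**Lemma 3.4.** *Let $\nu s^2\sim\chi^2_\nu$, let $1\le j\le n$, and let $\mathrm P(s\le q)=j/(2n)$. Then*

$$\mathrm E(q/s-1)_+^3\le\frac{Cj}{n\,\eta(j)^3}.$$

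*Proof.* The median of $\chi^2_\nu$ is below $\nu$, so $l=-\log q>0$. On $[0,\infty)$, the density $\varrho$ of $-\log s$ satisfies

$$\tfrac45\nu\min\{1,x\}\le-(\log\varrho)'(x)=\nu(1-\exp(-2x))\le2\nu x.$$

Stirling's formula gives $\varrho(0)\ge c\sqrt\nu$. Integrating $\varrho(x)\ge\varrho(0)\exp(-\nu x^2)$ over $[l,l+\nu^{-1/2}]$ shows that $1+\log(n/j)\le C(1+\nu l^2)$. Thus $\eta(j)\le C\eta_0$, where $\eta_0=\max\{\sqrt\nu,\nu\min(1,l)\}$.

Given $s\le q$, the overshoot $O=\log(q/s)$ satisfies

$$\mathrm P(O>a\mid s\le q)\le\exp\Big(-\tfrac45\nu\int_0^a\min\{1,l+x\}\,dx\Big).$$

Integrate this bound against $3(\exp a-1)^2\exp a$. The range $a\le1$ contributes at most $C\eta_0^{-3}$. Since $4\nu/5\ge4$, the range $a>1$ contributes at most $C\exp(-2\nu/5)\le C\eta_0^{-3}$. ■

We can now state the main theorem.

**Theorem 3.5.** *Consider a separable set with shape $K$. Put $\Lambda=\log(3+n\kappa^2/\sqrt\nu)$ and*

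$$N^*=\min\Big\{n,\ m+\frac{\min\{\nu,\sqrt{\nu\Lambda}\}}{\kappa^2}\Big\}.$$

*Then $\mathrm EN\le CN^*$ for every market and every $\theta>0$. If $K$ is symmetric, then $\mathrm EN\ge cN^*$ for some market and some $\theta>0$.*

*Proof.* The upper bound is immediate if $\bar N\le\sqrt\nu/\kappa^2$. Otherwise $1+\log(n/\bar N)\le2\Lambda$, and it follows from Lemma 3.3.

For the lower bound, set $j=\min\{n,\nu/\kappa^2,\sqrt{\nu\Lambda}/\kappa^2\}$. It suffices to find a market with $\mathrm EN\ge c\min\{n,m\}$ and, when $j\ge C_0m$ for a large absolute $C_0$, a market with $\mathrm EN\ge cj$.

*First market.* Assume $n\ge2$. Divide the assets into $g=\min\{n,m+1\}$ nonempty groups. Give the groups loadings $La_1,\dots,La_g$, where the $a_i$ are affinely independent and sum to zero.

Let $L\to\infty$ with the estimation errors and all other parameters fixed. A portfolio with equal group weights has a bounded objective. The objective tends to $-\infty$ uniformly over portfolios that omit a group. Hence $\mathrm P(N\ge g)\to1$.

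*Second market.* Take $x_i=0$ and $\sigma_i=1$. As $\theta\to\infty$, the solution converges to the unique minimizer of

$$\mathcal R(\phi)=\max_{k\in K}\|\bar V\phi+tk'\|_F^2+|w|^2 .$$

By Fatou's lemma, it suffices to bound the support size $N$ of this minimizer from below. Symmetry gives $\mathcal R(\phi)\ge\kappa^2t^2+|w|^2$, with equality when $\bar V\phi=0$.

Write $\eta=\eta(j)$. We have $n/j\ge\max\{1,n\kappa^2/\sqrt{\nu\Lambda}\}$, and hence $1+\log(n/j)\ge c\Lambda$. It follows that

$$\kappa^2j\le C_1\eta. \tag{12}$$

Let $q$ be as in Lemma 3.4, and let $I=\{i:s_i\le q\}$. For large $C_0$, we have $|I|\ge j/4$ with probability at least $0.9$.

Given $s$, the vectors $\bar V_i$, $i\in I$, are independent, identically distributed and centered Gaussian. By the Vapnik–Chervonenkis inequality [16], when $|I|\ge m$ the probability that some closed half-space through the origin contains fewer than $|I|/4$ of them is at most $8(3|I|/m)^m\exp(-|I|/512)$. This is below $0.1$ when $|I|\ge j/4$ and $C_0$ is large.

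If every such half-space contains at least $|I|/4$ of the vectors, the separation theorem gives a portfolio supported on $I$ with $\bar V\phi=0$ and all $\phi_i\le4/|I|$. Comparing with it, the minimizer satisfies

$$\kappa^2t^2+|w|^2\le q^2(\kappa^2+16/j). \tag{13}$$

For $M\ge1$, let $Z^2=\sum_i(q/s_i-1-M/\eta)_+^2$. Lemma 3.4 gives $\mathrm EZ^2\le Cj/(M\eta^2)$. Thus $Z\le C_2\sqrt{j/M}/\eta$ with probability at least $0.9$.

Put $y=\sqrt j\,|w|/t$ and $z=M+C_2y/\sqrt M$. Since $\sum_iw_i/s_i=1$,

$$\frac qt=\sum_i\frac{w_i}t\,\frac q{s_i}\le1+\frac M\eta+\frac{|w|}tZ\le1+\frac z\eta .$$

Substituting into (13) gives $\kappa^2j+y^2\le(1+z/\eta)^2(\kappa^2j+16)$. By (12) and $\eta\ge1$,

$$y\le\sqrt{16+C_1}\,\big(1+M+C_2y/\sqrt M\big).$$

For a sufficiently large absolute $M$, this implies $y\le C$. Hence $N\ge t^2/|w|^2=j/y^2\ge cj$ with probability at least $0.7$. ■

### 3.3 Separable confidence regions

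A confidence requirement bounds $\kappa$ from below, which removes the shape from the estimate.

**Corollary 3.6.** *Let $F=G/(p-1)$ be the sample factor covariance. For every separable set of level at least $3/4$, every market, every $n$ and every $\theta>0$,*

$$\mathrm EN\le C\Big(m+\frac{p^{3/2}}{\sqrt{m+\log n}}\Big)\qquad\text{and}\qquad \mathrm EN\le C\frac{p^{3/2}}{\sqrt{\log p}}.$$

*Fix $m$ and $\omega\in[3/4,1)$, and let $n=p^2\to\infty$. For suitable markets and $\theta$, the last order is attained both by Goldfarb and Iyengar's set and by the product of ellipsoids.*

*Proof.* The law of $T$ is symmetric, so all $T_i$ lie in $K\cap(-K)$ with probability at least $1/2$.

The variables $(p-1)\|T_i'\|_F^2$ are independent copies of $\chi^2_m/(\chi^2_\nu/\nu)$. The largest numerator exceeds $c(m+\log n)$ with probability at least $0.9$. Its denominator is at most $10$ with probability at least $0.9$. Hence $\kappa^2\ge c(m+\log n)/p$.

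Lemma 3.3 now gives the first bound. The second follows from the first when $n>p$, and from $N\le n$ otherwise.

Both named sets have $(p-1)\kappa^2=\rho^2$. For fixed $m,\omega$ and $n=p^2$, chi-square tail bounds give $\rho^2\asymp\log p$. Thus $N^*\asymp p^{3/2}/\sqrt{\log p}$, and Theorem 3.5 applies. ■

Since $|\phi^*|^2\ge1/N$, the expected true residual variance under these assumptions is at least $c\min_i\sigma_i^2\,\sqrt{\log p}/p^{3/2}$. Enlarging the asset universe cannot remove it.

For moderate risk aversion, the usual Stein argument gives a complementary bound with explicit constants.

**Proposition 3.7.** *For every separable set, market and $\theta>0$,*

$$\mathrm EN\le m+2+2\theta\sqrt{2p\log n}\ \mathrm E\max_i(s_i^2/\sigma_i).$$

*Proof.* Smooth $\Psi$ as before. Differentiating (7) in $\bar\mu_j$ gives $2\theta s_j^2\,\partial\phi_j/\partial\bar\mu_j=Q_{jj}$ for $j\in J$. Also, $\operatorname{tr}Q\ge N-m-2$.

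Apply (8) to the field $(2\theta s_j^2\phi_j)_j$, conditionally on $\bar V$ and $s$. This gives

$$\mathrm EN-m-2\le2\theta\sqrt p\ \mathrm E\sum_j\phi_js_j^2\xi_j/\sigma_j,$$

where the $\xi_j$ are independent standard normal variables, independent of $s$. Bound the convex combination by its largest term and use the Gaussian maximal inequality. ■

## 4 Joint uncertainty sets

In this section we keep the shape and change the way the assets are coupled.

Let $K$ be a symmetric shape with norm $\|\cdot\|_K$. Let $\|\cdot\|$ be a *symmetric norm* on $\mathbb R^n$, meaning one invariant under permutations and sign changes, and let $\|\cdot\|_*$ be its dual. Consider (3) with

$$\mathcal K=\big\{(k_i)_{i\le n}:\ \big\|(\|k_i\|_K)_{i\le n}\big\|\le R\big\}, \tag{14}$$

where $R$ is chosen to give level exactly $\omega\in(0,1)$. The $\ell_\infty$ norm gives a separable set. The $\ell_2$ norm with $K=\{k:k^TA^TAk\le1\}$ gives Lu's ellipsoid.

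The set of sums $\sum_iw_ik_i$ over (14) is $R\|w\|_*K$. Hence the objective of (2) is

$$\Psi(\bar X\phi,R\|w\|_*)-\theta|w|^2. \tag{15}$$

Define $\tau\in\mathbb R^n$ by $\tau_i=(n/i)^{1/\nu}$. Let $\tau_I$ agree with $\tau$ on $I$ and vanish elsewhere. Part (a) of the next lemma is a standard estimate; see Marcus and Pisier [9].

**Lemma 4.1.** *Let $Y_1,\dots,Y_n\ge0$ be independent, with decreasing rearrangement $Y^*$, and let $\delta\in(0,1)$.*

*(a) If $\mathrm P(Y_i>y)\le(a/y)^\nu$ for all $i$ and $y>0$, then with probability at least $1-\delta$ we have $Y_i^*\le C_\delta\,a\tau_i$ for all $i$.*

*(b) If the $Y_i$ are positive and identically distributed, and $\liminf_{y\to\infty}y^\nu\mathrm P(Y_1>y)>0$, then $\|Y\|\ge c\|\tau\|$ with probability at least $1-\delta$. Here $c$ depends only on $\delta$, $\nu$ and the law of $Y_1$.*

*Proof.* A union bound gives

$$\mathrm P(Y_i^*>La\tau_i)\le\binom ni\Big(\frac{i}{nL^\nu}\Big)^i\le(3/L^\nu)^i.$$

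Summing over $i$ with $L$ large proves (a).

For (b), write $Y_i=g(U_i)$ with $U_i$ uniform and $g$ nonincreasing. Then $g(x)\ge c_0x^{-1/\nu}$ for $x\le1/2$. For $L\ge2$, Chernoff's bound gives $\mathrm P(U_{(i)}>Li/n)\le\exp(-Li/8)$. Choose $L$ so that these probabilities sum to at most $\delta$.

If $n\ge2L$, then outside this exceptional event $Y_i^*\ge c_0L^{-1/\nu}\tau_i$ for $i\le j=\lfloor n/(2L)\rfloor$. The claim follows because $\|\tau\|\le\lceil n/j\rceil\,\|\tau_{\{1,\dots,j\}}\|$. If $n<2L$, use $\|Y\|\ge Y_1\|e_1\|$ and $\|\tau\|\le n^2\|e_1\|$. ■

Let $\phi^*_{[i]}$ be the weight of the asset with the $i$th smallest estimated residual volatility.

**Theorem 4.2.** *Fix $A,F,K,\omega$, a bound $M\ge1$ and $\delta\in(0,1)$. There is a constant $C$, depending only on these, with the following property. For every $n$, every symmetric norm, and every market with $|x_i|\le M$ and $M^{-1}\le\sigma_i\le M$, with probability at least $1-\delta$,*

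$$\sum_{i\in I}\phi^*_{[i]}\le C\,\frac{\|\tau_I\|}{\|\tau\|}\qquad\text{for all }I\subseteq\{1,\dots,n\}\text{ and all }\theta>0. \tag{16}$$

*Proof.* Constants here may depend on the fixed quantities.

The function $y^\nu\mathrm P(\sigma_i/s_i>y)$ is bounded and has a positive limit. Thus $\mathrm P(Z/s_i>y)\le Cy^{-\nu}\mathrm EZ^\nu$ for every $Z\ge0$ independent of $s_i$. Both parts of Lemma 4.1 apply to $Y_i=\|T_i\|_K$, so

$$c\|\tau\|\le R\le C\|\tau\|. \tag{17}$$

Write $1/s=(1/s_i)_i$. Choose $w^0\ge0$, depending only on $s$, with $\langle w^0,1/s\rangle=1$ and $\|w^0\|_*=1/\|1/s\|$. Then $\phi^0=(w_i^0/s_i)_i$ belongs to $\Phi$. Put $a=\max_{k\in K}k_0>0$.

For a sufficiently large constant $h$, the following statements hold together with probability at least $1-\delta$:

- $(1/s)_i^*\le C\tau_i$ for all $i$, and $\|1/s\|\ge c\|\tau\|$;
- $|\bar X\phi^0|\le C$;
- $\big\|((\bar\mu_i-h)_+/s_i)_i\big\|\le aR/4$.

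The first follows from Lemma 4.1. The second follows from the independence of $\bar X$ and $s$, by Markov's inequality. The third follows from Lemma 4.1(a) and (17), because $\mathrm E(\bar\mu_i-h)_+^\nu\to0$ uniformly as $h\to\infty$.

On this event, $R\|w^0\|_*\le C$. Since every $\tau_i\ge1$, we also have $|w^0|\le\|w^0\|_*\|\tau\|\le C$. By (15), the optimal value is at least $-C(1+\theta)$.

Let $z=R\|w\|_*$ at the optimum. The third statement gives $\bar\mu^T\phi^*\le h+az/4$. Choosing $k_0=-a$ shows that $\Psi(y,z)\le y_0-az$. Averaging over $\pm k^*$, where $k^*$ attains $\kappa$, shows that $\Psi(y,z)\le y_0-\theta\kappa^2z^2$. The mean of these two bounds yields

$$az/4+\theta\kappa^2z^2/2\le C(1+\theta).$$

Hence $z\le C$, uniformly in $\theta$. Finally, the assets with ranks in $I$ carry total weight at most $C\|w\|_*\|\tau_I\|=Cz\|\tau_I\|/R$. Now use (17). ■

**Corollary 4.3.** *On the event of Theorem 4.2, the following hold. Constants may also depend on $q$.*

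*(a) For the $\ell_q$ norm with $1\le q<\nu$, any $j$ assets carry total weight at most $C(j/n)^{1/q-1/\nu}$. In particular, at least $cn$ assets are needed to account for half of the wealth.*

*(b) For the $\ell_q$ norm with $\nu<q\le\infty$, the total weight outside the $j$ assets of smallest estimated residual volatility is at most $Cj^{1/q-1/\nu}$.*

*(c) Let the norm be the sum of the $j$ largest absolute coordinates, and let $0<\varepsilon<1$. Any set of at most $\varepsilon j$ assets carries weight at most $C\varepsilon^{1-1/\nu}$, and the ranks above $j/\varepsilon$ carry weight at most $C\varepsilon^{1/\nu}$.*

*Proof.* For $q<\infty$, the $q$th power of the ratio in (16) is $\sum_{i\in I}i^{-q/\nu}\big/\sum_{i\le n}i^{-q/\nu}$. Comparison with integrals gives (a) and (b). The case $q=\infty$ is immediate.

In (c), we have $\|\tau\|\ge j\tau_j$. The two numerators are at most $C\varepsilon^{1-1/\nu}j\tau_j$ and $\varepsilon^{1/\nu}j\tau_j$, respectively. ■

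Part (a) with $q=2$ proves that Lu's portfolio diversifies. The calibration entered only through (17), so the conclusion also holds for his normal approximation to the radius when $\omega\ge1/2$. Taking $q=1$ and a box for $K$ gives a polytope that diversifies as well. Part (c) shows that every intermediate order of diversification is produced by some region of exact level $\omega$.

## 5 Concentration and box-type sections

We now let $\mathcal K$ in (3) be any symmetric convex body of level at least $3/4$, with $n\ge2$. No invariance under permutations is assumed.

Let $\mathcal K_0\subset\mathbb R^n$ be the section of $\mathcal K$ in which all loading coordinates vanish, and let $\|\cdot\|_0$ be its norm. Moving only the means shows that the robustness penalty satisfies

$$\Delta(\phi):=u(\bar X\phi)-\min_{\tilde X\in\mathcal S}u(\tilde X\phi)\ \ge\ \max_{z\in\mathcal K_0}w^Tz. \tag{18}$$

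Put $b=\sqrt{(\log n)/p}$. This is the order of the Bonferroni half-width for the standardized means when the factors are centered and $\nu\ge\log n$.

Let $0<\varepsilon\le1$ and $L>0$. We call asset $i$ *$(\varepsilon,L)$-selectable* if, for some data $(\bar X,s)$ and some $\theta$, the robust portfolio satisfies

$$w_i\ge\varepsilon t\qquad\text{and}\qquad\Delta(\phi^*)\le Lb\,t.$$

Thus the asset can receive a large volatility-weighted position at a penalty comparable to that of a box. Below, the $g_i$ are independent standard normal variables.

**Lemma 5.1.** *Every set $I_0$ of assets has a subset $I$ with $|I|\ge|I_0|/2$ and*

$$\mathrm E\Big\|\sum_{i\in I}g_ie_i\Big\|_0^2\le Cp.$$

*Proof.* With probability at least $1/2$, we have $\mathrm P(T\in\mathcal K\mid s)\ge1/2$. By Markov's inequality, with probability at least $7/9$ at least half of the assets in $I_0$ satisfy $s_i\le3\sigma_i$. Fix an $s$ with both properties, and let $I$ consist of those assets.

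Given $s$, the matrix $T$ is centered Gaussian. The second moment of a norm of such a vector is at most an absolute multiple of its squared median [7, Section 3.1]. Hence $\mathrm E(\|T\|_{\mathcal K}^2\mid s)\le C$.

For $i\in I$, the mean coordinate of $T_i$ has conditional variance at least $1/(9p)$ given the loading coordinates. So $T$ is distributed as $\sum_{i\in I}g_ie_i/(3\sqrt p)$, placed in the mean coordinates, plus an independent centered Gaussian matrix. Jensen's inequality completes the proof. ■

Part (b) of the next theorem follows the random selection method that Talagrand [15] used for the theorem of Alon and Milman [1] on embedding $\ell_\infty^k$.

**Theorem 5.2.** *Let $\mathcal K$ be a symmetric convex body of level at least $3/4$.*

*(a) If $\mathcal K$ is an ellipsoid, at most $CL^2\varepsilon^{-2}\log n$ assets are $(\varepsilon,L)$-selectable.*

*(b) If at least $\varepsilon n$ assets are $(\varepsilon,L)$-selectable and $n\ge n_0(\varepsilon)$, there is a set $J$ of at least $\frac\varepsilon8\sqrt{n/\log n}$ assets such that*

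$$cb\,[-1,1]^J\ \subseteq\ \mathcal K_0\cap\mathbb R^J\ \subseteq\ \frac{2L}{\varepsilon}\,b\,[-1,1]^J. \tag{19}$$

*Proof.* Apply Lemma 5.1 to the selectable assets to obtain $I$. By (18), each $i\in I$ has a probability vector $\pi^{(i)}=w/t$ with

$$\pi_i^{(i)}\ge\varepsilon,\qquad|\langle\pi^{(i)},z\rangle|\le Lb\quad(z\in\mathcal K_0). \tag{20}$$

In particular, $\|e_i\|_0\ge\varepsilon/(Lb)$. For an ellipsoid, the expectation in Lemma 5.1 equals $\sum_{i\in I}\|e_i\|_0^2$. This proves (a).

For (b), let $\mathcal B$ be the dual unit ball of $\|\cdot\|_0$ restricted to $\mathbb R^I$. Lemma 5.1 gives $|y|\le C\sqrt p$ on $\mathcal B$, and hence $\|y\|_1\le C\sqrt{np}$.

Put $\delta=(n\log n)^{-1/2}$, and choose $a$ with $\mathrm P(|g_1|>a)=\delta$. For large $n$, we have $a\ge c\sqrt{\log n}$. Let $J_1=\{i\in I:|g_i|>a\}$. Symmetrization and the contraction inequality for Rademacher averages [7, Theorem 4.12], applied to the absolute value, give

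$$\mathrm E\sup_{y\in\mathcal B}\sum_{i\in J_1}|y_i|\le C\delta\sqrt{np}+4\,\mathrm E\Big\|\sum_{i\in J_1}\operatorname{sign}(g_i)e_i\Big\|_0 .$$

Given the last vector, the conditional mean of $\sum_{i\in I}g_ie_i$ is that vector times a constant that is at least $a$. By Jensen's inequality and Lemma 5.1, the right side is therefore at most $C/b$. Markov's inequality shows that $cb\,[-1,1]^{J_1}\subseteq\mathcal K_0$ with probability at least $3/4$.

Call $i\in J_1$ *bad* if $\sum_{j\in J_1\setminus\{i\}}\pi_j^{(i)}>\varepsilon/2$. The expected number of bad indices is at most $2\delta^2|I|/\varepsilon$. For $n\ge n_0(\varepsilon)$, with probability at least $3/4$ we have $|J_1|\ge\delta|I|/2$ and at most $\delta|I|/4$ bad indices.

Choose an outcome in both events, and delete the bad indices to obtain $J$. Then $|J|\ge\delta\varepsilon n/8$, and the left inclusion in (19) holds. For $z\in\mathcal K_0\cap\mathbb R^J$, apply (20) at an index $i\in J$ maximizing $|z_i|$. This gives $(\varepsilon-\varepsilon/2)|z_i|\le Lb$, which is the right inclusion. ■

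The order $\sqrt{n/\log n}$ cannot be improved. Suppose that $Be=0$, that $n$ is large, and that $\nu\ge C\log n$. Define $\mathcal K$ by $|k_{i0}|\le Cb$ for all $i$, by $|\sum_ik_{i0}|\le C\sqrt{n/p}$, and by a sufficiently large bound on the loading coordinates. For a large absolute $C$, its level is at least $3/4$.

Every asset is then $(1,2C)$-selectable, as is seen by taking $\bar\mu_i$ large and $\theta$ small. The left inclusion in (19), however, forces $cb|J|\le C\sqrt{n/p}$.

## 6 Concluding remarks

In this paper we showed that the contrast observed in [8] comes from the way the uncertainty set couples the assets. A product set limits the number of holdings whether its factors are boxes or ellipsoids. At fixed sample size and with bounded market parameters, an $\ell_q$ coupling with $q<p-m-1$ diversifies for either shape. Lu's reference to box structure is justified in the sense of Theorem 5.2: a symmetric region that can concentrate on many different assets at Bonferroni cost has a large box-type section.

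The results have limitations. They use Gaussian residuals and the scaling of each asset by its own $s_i$, so pooled volatility estimates are not covered. The constants in Theorem 3.5 were not optimized and do not predict the counts reported for 50 assets. The constant in Theorem 4.2 depends on the regression design, including $p$. It would be interesting to find a version of that theorem that is sharp when $n$ and $p$ grow together.

## References

[1] N. Alon and V. D. Milman, *Embedding of $\ell_\infty^k$ in finite dimensional Banach spaces*, Israel Journal of Mathematics, 45 (1983), pp. 265–280.

[2] J. Chen, *Wasserstein penalisation as an endogenous breadth constraint in penalised mean-variance portfolio selection*, arXiv:2611.30046, 2026.

[3] X. Chen, J. Peng, and S. Zhang, *Sparse solutions to random standard quadratic optimization problems*, Mathematical Programming, 141 (2013), pp. 273–293.

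[4] D. Goldfarb and G. Iyengar, *Robust portfolio selection problems*, Mathematics of Operations Research, 28 (2003), pp. 1–38.

[5] A. Kercheval and O. Sowunmi, *The long-only minimum variance portfolio in a one-factor market: Theory and asymptotics*, arXiv:2604.09986, 2026.

[6] B. Laurent and P. Massart, *Adaptive estimation of a quadratic functional by model selection*, Annals of Statistics, 28 (2000), pp. 1302–1338.

[7] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, Berlin, 1991.

[8] Z. Lu, *A new cone programming approach for robust portfolio selection*, manuscript, Department of Mathematics, Simon Fraser University, December 2006.

[9] M. B. Marcus and G. Pisier, *Characterizations of almost surely continuous p-stable random Fourier series and strongly stationary processes*, Acta Mathematica, 152 (1984), pp. 245–301.

[10] H. M. Markowitz, *Portfolio selection*, Journal of Finance, 7 (1952), pp. 77–91.

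[11] M. Meyer and M. Woodroofe, *On the degrees of freedom in shape-restricted regression*, Annals of Statistics, 28 (2000), pp. 1083–1104.

[12] G. Ch. Pflug, A. Pichler, and D. Wozabal, *The 1/N investment strategy is optimal under high model ambiguity*, Journal of Banking and Finance, 36 (2012), pp. 410–417.

[13] H. Pham, X. Wei, and C. Zhou, *Portfolio diversification and model uncertainty: A robust dynamic mean-variance approach*, arXiv:1809.01464, 2018.

[14] C. M. Stein, *Estimation of the mean of a multivariate normal distribution*, Annals of Statistics, 9 (1981), pp. 1135–1151.

[15] M. Talagrand, *Embedding of $\ell_k^\infty$ and a theorem of Alon and Milman*, in Geometric Aspects of Functional Analysis, Birkhäuser, Basel, 1995, pp. 289–293.

[16] V. N. Vapnik and A. Ya. Chervonenkis, *On the uniform convergence of relative frequencies of events to their probabilities*, Theory of Probability and Its Applications, 16 (1971), pp. 264–280.

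[17] H. Zou, T. Hastie, and R. Tibshirani, *On the "degrees of freedom" of the lasso*, Annals of Statistics, 35 (2007), pp. 2173–2192.
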